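# Maximum likelihood estimator for skew diffusions in an arbitrary bounded potential: mixed normality and the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate $\theta$ in the diffusion $dX=dB+\frac{\theta}{2}\nabla h(X)\,dt$ on $\mathbb R^d$, observed at the times $i/n$ of $[0,1]$, when the known potential $h$ is only bounded and measurable. The Skew Brownian Motion (SBM) is the case $d=1$, $h=\operatorname{sgn}$, for which Lejay and Mazzonetto proved that the maximum likelihood estimator (MLE) is asymptotically mixed normal with rate $n^{1/4}$. We treat every $h$ in every dimension. The information is always comparable to the realized quadratic variation $Q_n$ of $h(X)$. If $X_0$ has a density, a consistent estimator exists if and only if $Q_n\to\infty$. The studentized MLE is then asymptotically standard normal, and its rate $\sqrt{Q_n}$ cannot be improved. For an arbitrary initial law, the limit theorem holds when $Q_n/(\log n)^3\to\infty$. For a Brownian motion skewed across an interface of dimension $\alpha$, the rate is $n^{(2-d+\alpha)/4}$.

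---

A regular drift cannot be recovered from a path observed over a bounded time window, because of Girsanov's theorem. A singular drift can. This matters for models of membranes and heterogeneous media, and it raises three questions. Which singular drifts can be estimated? At what rate? Do the usual likelihood procedures remain valid?

For the SBM the answers are known. Lejay, Mordecki and Torres studied the MLE at zero skewness [17] and proved its consistency in general [18]. Lejay and Mazzonetto [16] then showed that it is asymptotically mixed normal with rate $n^{1/4}$. Their proof combines the explicit transition density with the central limit theorems for local time of Jacod [11] and Mazzonetto [21]. Related results cover oscillating and sticky diffusions [19, 1]. All these works concern one singular point on the line. For smooth coefficients, local asymptotic mixed normality (LAMN) is obtained by Malliavin calculus [10, 9].

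Neither method applies to a curved or fractal membrane, to a general measure-valued drift [15], or to a rough potential such as that of Brox [5]. There the density is not explicit, the coefficients cannot be differentiated, and no limit theorem for the information is at hand.

In this article we answer the three questions for

$$dX_t=dB_t+\tfrac{\theta}{2}\nabla h(X_t)\,dt,\qquad X_t\in\mathbb R^d,\tag{1}$$

assuming only that $h$ is bounded and measurable. To our knowledge, the results are new even for a Lipschitz interface in the plane or a Hölder potential on the line.

The proof has two ingredients. First, we bound every derivative in $\theta$ of the logarithm of the heat kernel by the local oscillation of $h$. Reversibility gives a matching lower bound for the score. Second, we prove mixed normality without proving that the normalized information converges. Mixed normality is classically tied to the asymptotic ancillarity of the information [13, 14]. Here it comes from a symmetry: up to a bounded term, the score of a transition from $x$ to $y$ is symmetric in $(x,y)$. The Fourier transform of the score is therefore governed by a small perturbation of a Dirichlet form, uniformly in the number of observations.

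**Outline.** Section 1 states the main results. They rest on the properties of the score given in Section 2. The transition density is studied in Section 3, and the asymptotic results are proved in Section 4.

## 1 Main results

Fix $d\ge1$, a bounded Borel function $h:\mathbb R^d\to\mathbb R$, and a compact interval $\Theta$. The true parameter $\theta$ is interior to $\Theta$, and $\vartheta$ denotes a generic one. Unless otherwise stated, $c$ and $C$ are positive constants depending only on $d$, $\Theta$ and a bound on $|h|$.

Set $\rho_\vartheta=e^{\vartheta h}$. By (1) we mean the diffusion with Dirichlet form $\frac12\int|\nabla u|^2\rho_\vartheta\,dx$ on $L^2(\rho_\vartheta\,dx)$. Its generator is

$$L_\vartheta=\frac1{2\rho_\vartheta}\operatorname{div}(\rho_\vartheta\nabla\,\cdot\,).$$

We use the following classical facts [2, 24, 26]. The process is continuous, conservative and strong Markov, and it can start from any point. It has a transition density $p_\vartheta$ such that $p_\vartheta(t,x,y)/\rho_\vartheta(y)$ is continuous and symmetric in $(x,y)$, and

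$$c\,t^{-d/2}e^{-C|x-y|^2/t}\le p_\vartheta(t,x,y)\le C\,t^{-d/2}e^{-c|x-y|^2/t}.\tag{2}$$

For $d=1$ and $h=\operatorname{sgn}$, this is the SBM of skewness $\tanh\vartheta$.

**Data 1.** We observe $X_{i/n}$ for $i=0,\dots,n$. The law $\nu$ of $X_0$ does not depend on the parameter. Other time windows reduce to this one by scaling.

The log-likelihood is

$$\ell_n(\vartheta)=\sum_{i=0}^{n-1}\log p_\vartheta(1/n,X_{i/n},X_{(i+1)/n}).$$

We shall see that it is analytic. The MLE $\theta_n$ is any measurable maximizer over $\Theta$. We write $S_n=\ell_n'(\theta)$ for the score, $I_n$ for the sum of the conditional variances of its terms, and $J_n=-\ell_n''(\theta_n)$ for the observed information. The central statistic is

$$Q_n=\sum_{i=0}^{n-1}\big(h(X_{(i+1)/n})-h(X_{i/n})\big)^2.\tag{3}$$

### 1.1 Asymptotic mixed normality of the MLE

A path may avoid the region where $h$ is rough, so the results are conditional on an event of $\mathcal F=\sigma(X_t,\,t\le1)$.

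**Definition 1.** Let $\gamma_n=1$ if $\nu$ has a density, and $\gamma_n=(\log n)^3$ otherwise. An event $A\in\mathcal F$ with $\mathbb P_\theta(A)>0$ is *informative* if $Q_n/\gamma_n\to\infty$ in probability under $\mathbb P_\theta(\cdot\mid A)$.

**Theorem 1 (Mixed normality).** *Let $A$ be informative. Under $\mathbb P_\theta(\cdot\mid A)$:*

*(i) $cQ_n\le I_n\le CQ_n$ with probability tending to one, and $J_n/I_n\to1$ in probability.*

*(ii) For $G\sim\mathcal N(0,1)$ independent of $\mathcal F$,*

$$\sqrt{J_n}\,(\theta_n-\theta)\xrightarrow{\text{stably}}G,\qquad 2\big(\ell_n(\theta_n)-\ell_n(\theta)\big)\xrightarrow{\text{stably}}G^2 .$$

No deterministic rate is assumed to exist.

**Remark 1.** We do not know whether the factor $(\log n)^3$ can be removed when $\nu$ has no density. It plays no role when $Q_n$ grows like a power of $n$.

### 1.2 Optimality

We say that $U_n\asymp V_n$ *on $A$* if $U_n/V_n$ and $V_n/U_n$ are bounded in probability under $\mathbb P_\theta(\cdot\mid A)$ as $n\to\infty$.

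**Theorem 2 (Optimality).**

*(i) For each $\varpi>0$ there is $\eta>0$ with the following property. If $n\ge1$ and $r\ge1$ satisfy $\mathbb P_\theta(Q_n\le r^2)\ge\varpi$, then every estimator $\hat\theta$ based on Data 1 satisfies*

$$\max_{\vartheta\in\{\theta,\;\theta+2\eta/r\}}\mathbb P_\vartheta\big(|\hat\theta-\vartheta|\ge\eta/r\big)\ge\varpi/6 .$$

*(ii) Suppose that $Q_n\asymp r_n^2$ on an informative event $A$, with $r_n$ deterministic. Under $\mathbb P_\theta(\cdot\mid A)$, locally uniformly in $u$,*

$$\ell_n(\theta+u/r_n)-\ell_n(\theta)=u\frac{S_n}{r_n}-\frac{u^2}2\frac{I_n}{r_n^2}+o_{\mathbb P}(1).$$

*Every subsequence has a further subsequence along which $I_n/r_n^2$ converges in law to some $\Gamma\in(0,\infty)$. Along any such subsequence,*

$$\Big(\frac{S_n}{r_n},\frac{I_n}{r_n^2},r_n(\theta_n-\theta)\Big)\xrightarrow{\text{law}}\Big(\sqrt\Gamma\,G,\ \Gamma,\ \frac G{\sqrt\Gamma}\Big),$$

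*with $G\sim\mathcal N(0,1)$ independent of $\Gamma$.*

When $\mathbb P_\theta(A)=1$, part (ii) is the LAMN property along the subsequence, and the MLE attains the bound of Jeganathan's convolution theorem [13]. Theorem 1 and part (i) with $r$ fixed give a dichotomy.

**Corollary 1.** *Assume that $\nu$ has a density. There is an estimator consistent at every interior point of $\Theta$ if and only if $Q_n\to\infty$ in $\mathbb P_\theta$-probability for every interior $\theta$. In that case Theorem 1 holds without conditioning.*

The optimal rate can also be reached without computing the density. Let $\tilde\theta_n$ minimize over $\Theta$ the convex function

$$\Psi_n(\vartheta)=\sum_{i=0}^{n-1}\int_{|v|\le1}\exp\Big(\frac\vartheta2\big[h(X_{i/n}+v/\sqrt n)-h(X_{i/n})\big]\Big)dv .$$

This is a local version of the minimum probability flow contrast of [25].

**Proposition 1.** *If $\nu$ has a density, $r_n\to\infty$ and $Q_n\asymp r_n^2$ on $A$, then $r_n(\tilde\theta_n-\theta)$ is tight under $\mathbb P_\theta(\cdot\mid A)$.*

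### 1.3 Rates of convergence

**Theorem 3 (Rates).** *Let $\nu$ be arbitrary.*

*(i) Let $h=\mathbf 1_D-\mathbf 1_{D^c}$ with $\partial D\neq\emptyset$, and let $\alpha\in[d-1,d)$. Assume that, uniformly in $x\in\partial D$ and $0<r\le1$, the Hausdorff measure $\mathcal H^\alpha(\partial D\cap B(x,r))$ is comparable to $r^\alpha$, and the volumes of $B(x,r)\cap D$ and $B(x,r)\setminus D$ are comparable to $r^d$. Then $Q_n\asymp r_n^2$ on the event that $X$ hits $\partial D$ before time $1$, where*

$$r_n=n^{(2-d+\alpha)/4}.$$

*(ii) Let $d=1$ and let $h$ be $1$-periodic, with Fourier coefficients $\hat h_k$. Set*

$$r_n^2=\sum_{k\in\mathbb Z}\min(k^2,n)\,|\hat h_k|^2 .$$

*If $h\in H^1_{\rm loc}$, then $(Q_n)$ is tight. Otherwise $r_n\to\infty$, and $Q_n\asymp r_n^2$ on the event $\{\max_{[0,1]}X-\min_{[0,1]}X>1\}$.*

Here are some examples. In the last line, Theorem 1 requires $\nu$ to have a density.

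| Interface or potential | Optimal rate |
|---|---|
| Boundary of a bounded Lipschitz domain, any $d$ | $n^{1/4}$ |
| Von Koch snowflake | $n^{\log4/(4\log3)}$ |
| Almost every periodized Brownian bridge | $n^{1/4}$ |
| $\sum_{j\ge1}2^{-jH}\cos(2^j\pi x)$, $0<H<1$ | $n^{(1-H)/2}$ |
| $\sum_{j\ge1}2^{-j}\cos(2^j\pi x)$ | $\sqrt{\log n}$ |

For the SBM, $I_n/\sqrt n$ converges to a multiple of the local time [18]. Theorem 1 then recovers the limit law of [16] without a central limit theorem for local time.

## 2 Asymptotic behavior of the score and of the information

For nonnegative random variables, write $U_n\lesssim V_n$ if $\mathbb E_\theta(U_n-CV_n)^+\le C$ for all $n$. This relation is transitive.

**Proposition 2.** *We have $I_n\lesssim Q_n\lesssim I_n$. Moreover, there are a neighborhood $\Theta_1$ of $\theta$, a constant $C_\theta$ and a tight sequence $(R_n)$ such that*

$$|\ell_n''(\vartheta)+I_n|\le C_\theta|\vartheta-\theta|\,Q_n+R_n(1+Q_n)^{2/3}\qquad\text{for all }\vartheta\in\Theta_1 .\tag{4}$$

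**Proposition 3.** *Let $A$ be informative. Under $\mathbb P_\theta(\cdot\mid A)$, the ratio $S_n/\sqrt{I_n}$ converges in law to $\mathcal N(0,1)$. If also $Q_n\asymp r_n^2$ on $A$, then every limit in law $(S,\Gamma)$ of a subsequence of $(S_n/r_n,I_n/r_n^2)$ is such that $S\sim\mathcal N(0,\Gamma)$ given $\Gamma$.*

Every subevent of $A$ of positive probability is informative, so the convergence of $S_n/\sqrt{I_n}$ is stable.

**Statistical implications.** Wald intervals and likelihood ratio tests have their usual asymptotic levels, and neither requires knowing the rate. By stability, Theorem 1 also holds under any law absolutely continuous with respect to $\mathbb P_\theta(\cdot\mid A)$. An unknown regular drift added through a Girsanov transform may therefore be ignored.

## 3 The transition density and its derivatives

We identify operators with their kernels, and write $P_t^\vartheta$ for the semigroup. Thus $p_0$ is the Gaussian kernel. Showing the potential as a superscript, we have

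$$p^h_\vartheta(t,x,y)=t^{-d/2}\,p_\vartheta^{h(\sqrt t\,\cdot)}\big(1,x/\sqrt t,y/\sqrt t\big).\tag{5}$$

Our constants are unchanged by this scaling.

**Notation 1.** A *weight* is a positive function $\Phi$ whose logarithm is $1$-Lipschitz. For $f,g\ge0$, we write $f\preceq g$ if $\int\Phi f\le C\int\Phi g$ for every weight. We set

$$\omega_u(x)=\int_{|v|\le1}|u(x+v)-u(x)|^2dv,\qquad\omega=\omega_h .$$

For every $v\in\mathbb R^d$ and every weight,

$$\int\Phi(x)|u(x+v)-u(x)|^2dx\le C(1+|v|)^2e^{|v|}\int\Phi\,\omega_u,\tag{6}$$

and the factor $e^{|v|}$ may be dropped when $\Phi=1$. Indeed, if $|v|\le1$, insert $u(x+w)$ and average over $w\in B(v/2,1/2)$. This gives $|u(x+v)-u(x)|^2\le C(\omega_u(x)+\omega_u(x+v))$. A general $v$ is cut into $\lceil|v|\rceil$ equal steps.

### 3.1 Complex values of the parameter

We use a theorem of Auscher ([3]; see also [4, Chapter 1]). *If a complex matrix field $a$ is close enough in $L^\infty$ to a real, bounded, uniformly elliptic one, then the heat kernel of $\operatorname{div}(a\nabla\cdot)$ satisfies the upper bound in (2) in modulus. The required closeness and the constants depend only on $d$ and the ellipticity bounds.*

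The bound (7) below is close to results of [7], and the exponential weights are those of Davies [6].

**Lemma 1.** *There is a constant $\delta_0>0$ such that $\vartheta\mapsto p_\vartheta(t,x,y)$ extends holomorphically to $\{z\in\mathbb C:\operatorname{dist}(z,\Theta)<\delta_0\}$, with*

$$|p_z(t,x,y)|\le Ct^{-d/2}e^{-c|x-y|^2/t}.\tag{7}$$

*Moreover, uniformly in $z$ and $t\le1$, as functions of $x$,*

$$t^{d/2}\int e^{c|x-y|^2/t}\,|p_z(t,x,y)-p_0(t,x,y)|^2dy\ \preceq\ \omega .\tag{8}$$

*Proof.* **Step 1: weighted resolvent bound.** Put $\mathcal A_z=-\frac12\operatorname{div}(\rho_z\nabla\cdot)$ and $L_z=-\rho_z^{-1}\mathcal A_z$. Take $\delta_0$ so small that $|\arg\rho_z|\le\pi/16$ and Auscher's theorem applies to $\mathcal A_z$. Let $\kappa\ge1$ and let $\psi$ be $\kappa$-Lipschitz. By truncation we may assume $\psi$ bounded. For a large constant $K$, set

$$\Lambda_\kappa=\{\lambda:\ |\arg\lambda|\le3\pi/4,\ |\lambda|\ge K\kappa^2\}.$$

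Suppose that $(\lambda\rho_z+\mathcal A_z)u=f+\operatorname{div}F$ with $\lambda\in\Lambda_\kappa$ and $u\in H^1$. Multiply by $e^{-\mathrm i(\arg\lambda)/2}e^{2\psi}\bar u$, integrate and take real parts. On the left, the terms without $\nabla\psi$ are at least $c(|\lambda|\|e^\psi u\|_2^2+\|e^\psi\nabla u\|_2^2)$. For $K$ large they absorb the term containing $\nabla\psi$. Hence

$$\|e^\psi u\|_2\le C\big(\|e^\psi f\|_2+\|e^\psi F\|_2\big).\tag{9}$$

With $\psi=0$, the same computation and the Lax–Milgram lemma give $\|(\lambda-L_z)^{-1}\|\le C/|\lambda|$ whenever $|\arg\lambda|\le3\pi/4$. So $L_z$ generates an analytic semigroup on $L^2$, holomorphic in $z$, and

$$L_z^jP^z_{1/2}=\frac1{2\pi\mathrm i}\int_{\partial\Lambda_\kappa}\lambda^je^{\lambda/2}(\lambda-L_z)^{-1}d\lambda .\tag{10}$$

By (9), $\|e^\psi L_z^jP^z_{1/2}e^{-\psi}\|_{2\to2}\le Ce^{C\kappa^2}$ for $0\le j\le d$.

**Step 2: proof of (7).** Let $\lambda_0=K\kappa^2$. By Auscher's theorem, $e^\psi(\lambda_0+\mathcal A_z)^{-1}e^{-\psi}$ is dominated by convolution with

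$$g(x)=C\int_0^\infty e^{-t}t^{-d/2}e^{-c|x|^2/t}dt .$$

The Fourier transform of $g$ is $O((1+|\xi|^2)^{-1})$, so $g^{*d}\in L^2$. Iterating the identity $u=(\lambda_0+\mathcal A_z)^{-1}(\lambda_0u-\rho_zL_zu)$ gives, for $u=P^z_{1/2}f$,

$$|e^\psi u|\le C\lambda_0^d\sum_{j=0}^dg^{*d}*|e^\psi L_z^ju| .$$

Thus $\|e^\psi P^z_{1/2}e^{-\psi}\|_{2\to\infty}\le Ce^{C\kappa^2}$. The transpose of $P_t^z$ is $\rho_zP_t^z\rho_z^{-1}$, so the same bound holds from $L^1$ to $L^2$. Therefore $P_1^z$ has a kernel bounded by $Ce^{C\kappa^2-\psi(x)+\psi(y)}$. Optimizing over linear $\psi$ proves (7) almost everywhere for $t=1$.

The averages of $p_z(1,x',y')/\rho_z(y')$ over $B(x,r)\times B(y,r)$ are holomorphic in $z$ and uniformly bounded. They converge as $r\to0$ when $z\in\Theta$. Vitali's theorem gives the extension and the bound at every $(x,y)$. Other values of $t$ follow from (5).

**Step 3: proof of (8).** Set

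$$\mathcal D=P^z_{1/2}-P^0_{1/2},\qquad\Omega(y)=\int e^{-4|v|}|h(y+v)-h(y)|^2dv .$$

We claim that if $|w(x)|\le Ce^{-c|x-y|^2}$ for a fixed $y$, then, with new constants,

$$\int e^{c|x-y|^2}\big(|\mathcal Dw|^2+|\mathcal D^\top w|^2\big)(x)\,dx\le C\,\Omega(y).\tag{11}$$

Put $\rho=\rho_z/\rho_z(y)$ and $b=\rho-1$, so that $|b|\le C|h-h(y)|$. For $\lambda\in\Lambda_\kappa$, let $u=(\lambda-L_z)^{-1}w$ and $u_0=(\lambda-L_0)^{-1}w$. Then

$$(\lambda\rho_z+\mathcal A_z)(u-u_0)=\rho_z(y)\big[b\,(w-\lambda u_0)+\tfrac12\operatorname{div}(b\nabla u_0)\big].$$

The convolution kernel $g_\lambda$ of $(\lambda-\Delta/2)^{-1}$ satisfies

$$\int e^{c|\lambda|^{1/2}|x|}\big(|\lambda||g_\lambda|+|\lambda|^{1/2}|\nabla g_\lambda|\big)dx\le C.$$

For $K$ large it follows that $|w|+|\lambda u_0|+|\nabla u_0|\le Ce^{C\kappa^2}e^{-(\kappa+2)|\cdot-y|}$. Now (9) and (10) give

$$\int e^{2\kappa|x-y|}|\mathcal Dw(x)|^2dx\le Ce^{C\kappa^2}\Omega(y).$$

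Multiplying by $e^{-(C+1)\kappa^2}$ and integrating over $\kappa\ge1$ proves (11) for $\mathcal Dw$. For the transpose, write

$$\mathcal D^\top w=\rho\,\mathcal D(w/\rho)+b\,P^0_{1/2}(w/\rho)-P^0_{1/2}(bw/\rho).$$

The first term has just been treated. The second is at most $C|b|e^{-c|\cdot-y|^2}$, and the square of the third is at most $CP^0_{1/2}(|bw|^2)$. This proves (11).

Since $P_1^z-P_1^0=P^z_{1/2}\mathcal D+\mathcal DP^0_{1/2}$,

$$(p_z-p_0)(1,x,y)=\mathcal D^\top\big[p_z(\tfrac12,x,\cdot)\big](y)+\mathcal D\big[p_0(\tfrac12,\cdot,y)\big](x).$$

Apply (11) in the variable $y$ to the first term and in the variable $x$ to the second. As $\Phi(x)\le e^{|x-y|}\Phi(y)$, we obtain

$$\iint\Phi(x)e^{c|x-y|^2}|p_z-p_0|^2(1,x,y)\,dx\,dy\le C\int\Phi\,\Omega .$$

Use this for the potential $h(\sqrt t\,\cdot)$ and the weight $\Phi(\sqrt t\,\cdot)$. The integral against $\Phi$ of the left side of (8) is then at most

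$$C\iint\Phi(x)e^{-4|v|}|h(x+\sqrt t\,v)-h(x)|^2dv\,dx,$$

and (6) concludes. ∎

### 3.2 Logarithmic derivatives

The two exponents in (2) differ, so dividing (7) by the lower bound gives no useful control of the score. We compare the complex kernel with the real one at a slightly later time instead, using the next lemma.

**Lemma 2.** *If $m\ge1$ is an integer and $|x-y|^2\le m$, then $p_\vartheta(1+j/m,x,y)\le C^jp_\vartheta(1,x,y)$ for all integers $j\ge0$.*

*Proof.* By scaling and iteration, it suffices to prove that $p_\vartheta(m+1,x,y)\le Cp_\vartheta(m,x,y)$ when $|x-y|\le m$. In the Chapman–Kolmogorov formula, split the time $m+1$ into $N=\lfloor(m+1)/2\rfloor$ steps of equal duration $s\in[2,3]$. Call a step *short* if its displacement is at most $K$.

On a short step, $p_\vartheta(s,\cdot,\cdot)\le C_Kp_\vartheta(s-1,\cdot,\cdot)$ by (2). So the paths whose $i$-th step is short contribute at most $C_Kp_\vartheta(m,x,y)$. Averaging over $i$, the paths with at least $N/2$ short steps contribute at most $2C_Kp_\vartheta(m,x,y)$.

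For a fixed Gaussian density $g$, each step has density at most $Cg$, and at most $Ce^{-cK^2}g$ if it is not short. The remaining paths thus contribute at most $C(2Ce^{-cK^2/2})^N$. Finally $p_\vartheta(m,x,y)\ge ce^{-CN}$ by (2), so it is enough to take $K$ large. ∎

Define $k_\vartheta(x,y)=\partial_\vartheta\log p_\vartheta(1,x,y)$. Omitting the arguments $(1,x,y)$, set

$$\mathcal I_\vartheta(x)=\int k_\vartheta^2\,p_\vartheta\,dy,\qquad H_\vartheta(x)=\int(\sqrt{p_\vartheta}-\sqrt{p_\theta})^2dy .$$

**Proposition 4.** *The following hold uniformly in $\vartheta\in\Theta$, with constants that may depend on $j\ge0$.*

*(i) $|\partial_\vartheta^jk_\vartheta(x,y)|\le C(1+|x-y|^2)^{j+1}$.*

*(ii) The function $x\mapsto\int e^{c|x-y|^2}|\partial^j_\vartheta k_\vartheta|^2p_\vartheta\,dy$ is bounded by $C$ and is $\preceq\omega$.*

*(iii) $\omega\preceq\mathcal I_\vartheta$ and $(\vartheta-\theta)^2\omega\preceq H_\vartheta$.*

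*Proof.* Write $P_t=P_t^\vartheta$. Let $c$ be valid in both (7) and (8). By (2), there is a constant integer $\beta\ge1$ such that

$$t^{-d/2}e^{-c|x-y|^2/(2t)}\le Cp_\vartheta(\beta t,x,y).$$

Fix an integer $m\ge1$ and let $\tau=1/m$. Take $|z-\vartheta|\le\eta/m$, where $\eta\le\min(1,\delta_0/2)$, and put $E=P^z_\tau-P_\tau$. By (7) and Cauchy's estimate, $|E|\le C_0\eta\tau P_{\beta\tau}$. So the kernel $R=P_\tau+C_0\tau P_{\beta\tau}$ dominates both $|P_\tau^z|$ and $P_\tau$. Telescoping gives

$$|P_1^z-P_1|\le\sum_{i=0}^{m-1}R^i|E|R^{m-1-i}\le C_0\eta\,R^{m-1}P_{\beta\tau}.\tag{12}$$

Suppose that $m-1\le|x-y|^2<m$. The binomial formula and Lemma 2 give

$$R^{m-1}P_{\beta\tau}(x,y)\le C^\beta(1+C_0C^\beta/m)^mp_\vartheta(1,x,y)\le C'p_\vartheta(1,x,y).$$

Fix $\eta$ with $C_0C'\eta\le1/2$. On the disc $|z-\vartheta|\le\eta/m$, the function $\log(p_z/p_\vartheta)$ is then holomorphic and bounded by $2|p_z/p_\vartheta-1|\le1$. Cauchy's estimate proves (i). It also shows that $|\partial^j_\vartheta k_\vartheta|^2p_\vartheta$ is at most $Cm^{2j+2}$ times the mean of $|p_z-p_\vartheta|^2/p_\vartheta$ over the circle $|z-\vartheta|=\eta/m$.

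Let $F$ be the kernel $|E|^2/p_\vartheta(\beta\tau,\cdot,\cdot)$. The Cauchy–Schwarz inequality in (12) yields, for the same $(x,y)$,

$$\frac{|p_z-p_\vartheta|^2}{p_\vartheta}(1,x,y)\le Cm\sum_{i=0}^{m-1}(R^iFR^{m-1-i})(x,y).$$

By (8), used at $z$ and at $\vartheta$, we have $\iint\Phi(x)e^{c|x-y|^2/2}F\le C\int\Phi\omega$. Each $R^i$ with $i\le m$ is a mixture of the kernels $P_s$, $0\le s\le\beta$, of total mass at most $e^{C_0}$. By (2), for a small constant $c'$,

$$\iint\Phi(x)e^{2c'|x-y|^2}(R^iFR^{m-1-i})(x,y)\,dx\,dy\le C\int\Phi\omega .$$

The shell $m-1\le|x-y|^2<m$ therefore contributes at most $Cm^{2j+4}e^{-c'm}\int\Phi\omega$ to $\iint\Phi(x)e^{c'|x-y|^2}|\partial^j_\vartheta k_\vartheta|^2p_\vartheta$. Summing over $m$ proves the comparison in (ii). Boundedness follows from (i) and (2).

For (iii), reversibility reads

$$\log p_\vartheta(1,x,y)-\log p_\vartheta(1,y,x)=\vartheta\,(h(y)-h(x)).\tag{13}$$

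Differentiating gives $h(y)-h(x)=k_\vartheta(x,y)-k_\vartheta(y,x)$. Square this and integrate against $\Phi(x)$ over $|x-y|\le1$, where $c\le p_\vartheta\le C$. We get $\omega\preceq\mathcal I_\vartheta$. For the second claim, subtract (13) at $\theta$ from (13) at $\vartheta$ and argue in the same way, using $|\log p_\vartheta-\log p_\theta|\le C|\sqrt{p_\vartheta}-\sqrt{p_\theta}|$ on that region. ∎

## 4 Proofs of the asymptotic results

By (5), $Y_i=\sqrt n\,X_{i/n}$ is the unit-time Markov chain for the potential $h(\cdot/\sqrt n)$. In Sections 4.1 to 4.4, the letter $h$ and the objects of Section 3 refer to this rescaled potential. The constants do not depend on $n$. We drop the index $\theta$, put $P=P_1$, and set

$$\Sigma_n(f)=\sum_{i=0}^{n-1}f(Y_i).$$

By (7), we may differentiate $\int p_\vartheta\,dy=1$ under the integral. This gives $\int k_\vartheta p_\vartheta\,dy=0$ and $\int(\partial_\vartheta k_\vartheta)p_\vartheta\,dy=-\mathcal I_\vartheta$. In particular $S_n=\sum_ik(Y_i,Y_{i+1})$ is a martingale sum with bracket $I_n=\Sigma_n(\mathcal I)$.

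Let $M$ be a square-integrable martingale in a Hilbert space, with $M_0=0$ and scalar predictable bracket $\langle M\rangle$. Then

$$\mathbb P\big(\|M_n\|>u,\ \langle M\rangle_n\le v\big)\le\frac v{u^2},\qquad\mathbb P\big(\|M_n\|>u(1+\langle M\rangle_n)^{2/3}\big)\le\frac C{u^2}.\tag{14}$$

For the first inequality, stop just before the bracket exceeds $v$. The second follows by summing over dyadic values of $v$.

### 4.1 Proof of Proposition 2

**Lemma 3.** *If $0\le f,g\le C$ and $f\preceq g$, then $\Sigma_n(f)\lesssim\Sigma_n(g)$. Moreover $Q_n\lesssim\Sigma_n(\omega)\lesssim Q_n$.*

*Proof.* Let $\xi_i\in[0,1]$ be adapted, with conditional means $\bar\xi_i$ given the past. On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. So $\exp\sum(\xi_i-2\bar\xi_i)$ and $\exp\sum(\bar\xi_i/2-\xi_i)$ have mean at most one, and

$$\mathbb E\Big(\sum\xi_i-2\sum\bar\xi_i\Big)^+\le1,\qquad\mathbb E\Big(\sum\bar\xi_i-2\sum\xi_i\Big)^+\le2 .$$

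The first inequality gives $\Sigma_n(f)\lesssim\Sigma_n(Pf)$. The second, applied to each residue class modulo $j$, gives $\mathbb E(\Sigma_n(P^jg)-2\Sigma_n(g))^+\le Cj$. By (2) and the hypothesis,

$$Pf(x)\le C\int e^{-|x-y|}f(y)\,dy\le C\int e^{-|x-y|}g(y)\,dy\le C\sum_{j\ge1}j^{d/2}e^{-\sqrt j}P^jg(x).$$

The last step uses the lower bound on $p(j,x,y)$ for $j-1\le|x-y|^2<j$. Summing over $j$ proves the first claim.

The compensator of $Q_n$ is $\Sigma_n(q)$, where $q(x)=\int(h(y)-h(x))^2p\,dy$. By (2) and (6), $c\,\omega\le q\preceq\omega$. This gives the second claim. ∎

Proposition 4 gives $\mathcal I\preceq\omega\preceq\mathcal I$, so $I_n\lesssim Q_n\lesssim I_n$.

Next, Proposition 4(i) gives $p_{\vartheta'}\le e^{C|\vartheta-\vartheta'|(1+|x-y|^2)}p_\vartheta$. Let $\Theta_1$ be a small closed interval around $\theta$, on which constants may now depend, and set

$$F(x)=\int(1+|x-y|^2)\Big(\max_{j\le2}\sup_{\Theta_1}|\partial^j_\vartheta k_\vartheta|^2\Big)\Big(\sup_{\Theta_1}p_\vartheta\Big)dy .$$

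By the Sobolev inequality on $\Theta_1$ and Proposition 4(ii) for $j\le3$, the function $F$ is bounded and $F\preceq\omega$. Hence $\Sigma_n(F)\lesssim Q_n$.

Write $\ell_n''(\vartheta)=M_n(\vartheta)+\Sigma_n(m_\vartheta)$, where

$$m_\vartheta=\int(\partial_\vartheta k_\vartheta)\,p_\theta\,dy=-\mathcal I_\vartheta+\int(\partial_\vartheta k_\vartheta)(p_\theta-p_\vartheta)\,dy .$$

Since $\partial_\vartheta\mathcal I_\vartheta=\int(2k_\vartheta\partial_\vartheta k_\vartheta+k_\vartheta^3)p_\vartheta\,dy$, we have $|m_\vartheta+\mathcal I|\le C|\vartheta-\theta|F$. Also, $M_n(\cdot)$ is a martingale sum in $H^1(\Theta_1)$ with bracket at most $C\Sigma_n(F)$. Now (4) follows from (14) and the Sobolev inequality. ∎

### 4.2 Proof of Proposition 3

Fix $a\ge0$, on which constants may depend. For $|\varepsilon|\le1$, put $v=\varepsilon^2\mathcal I$ and

$$\mathcal Kf(x)=\int e^{\mathrm i\varepsilon k(x,y)}p(1,x,y)f(y)\,dy,\qquad T=e^{-av}\mathcal K,\qquad T_0=e^{-(a+1/2)v}P .$$

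Perturbed transition operators go back to Nagaev [22], whose method requires a spectral gap. There is none here. We use a form bound instead, together with the usual contour for operators satisfying Ritt's resolvent condition [23].

**Lemma 4.** *For all $N\ge1$,*

$$\|T^N-T_0^N\|_{2\to2}\le C|\varepsilon|,\qquad\|T^N-T_0^N\|_{\infty\to\infty}\le C|\varepsilon|^{2/3}\log(N+1),$$

*where the second norm is taken on bounded functions with the supremum norm.*

*Proof.* Both operators are dominated by $P$, so we may assume $|\varepsilon|$ small. We work in $L^2(\mu)$ with $\mu=\rho_\theta\,dx$, where $P$ is self-adjoint with spectrum in $[0,1]$. Let $\mathcal E(f)=\langle(1-P)f,f\rangle$. By (2), $\mathcal E(f)\ge c\int\omega_f$. So (6) gives

$$\iint e^{-|x-y|}|f(x)-f(y)|^2dx\,dy\le C\mathcal E(f).\tag{15}$$

**Step 1: a form bound.** For $\zeta\ne1$ with $|\arg(\zeta-1)|\le3\pi/4$, set

$$B_0=\zeta e^{(a+1/2)v}-P,\qquad B=e^{\mathrm i\varepsilon h}(\zeta e^{av}-\mathcal K),$$

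$$\|f\|_\zeta^2=|\zeta-1|\,\|f\|^2+\int v|f|^2d\mu+\mathcal E(f).$$

Writing $B_0=(\zeta-1)e^{(a+1/2)v}+(e^{(a+1/2)v}-1)+(1-P)$ shows that $|\langle B_0f,f\rangle|\ge c\|f\|_\zeta^2$. We claim that

$$|\langle(B-B_0)f,g\rangle|\le C|\varepsilon|\,\|f\|_\zeta\|g\|_\zeta .\tag{16}$$

With $\mathcal K1$ acting by multiplication, $B-B_0=U_1+U_2+U_3$, where

$$\begin{aligned}
U_1&=(\zeta-1)\big(e^{\mathrm i\varepsilon h+av}-e^{(a+1/2)v}\big),\\
U_2&=e^{\mathrm i\varepsilon h}(e^{av}-\mathcal K1)-\big(e^{(a+1/2)v}-1\big),\\
U_3&=e^{\mathrm i\varepsilon h}(\mathcal K1-\mathcal K)-(1-P).
\end{aligned}$$

Since $h$ and $\mathcal I$ are bounded, $|U_1|\le C|\varepsilon||\zeta-1|$.

Let $\mathcal I^{(3)}=\int|k|^3p\,dy$. The score is centered, so $\mathcal K1=1-v/2+O(|\varepsilon|^3\mathcal I^{(3)})$. Hence $|U_2|\le C|\varepsilon|^3(\mathcal I+\mathcal I^{(3)})$. By Proposition 4, $\mathcal I^{(3)}$ is bounded and $\mathcal I^{(3)}\preceq\mathcal I$. Use (15), then this comparison with the weights $e^{-|\cdot-y|}$, then (15) again:

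$$\begin{aligned}
\int\mathcal I^{(3)}|f|^2&\le C\iint e^{-|x-y|}\mathcal I^{(3)}(x)|f(y)|^2+C\mathcal E(f)\\
&\le C\iint e^{-|x-y|}\mathcal I(x)|f(y)|^2+C\mathcal E(f)\le C\int\mathcal I|f|^2+C\mathcal E(f).
\end{aligned}$$

So $U_2$ satisfies the bound in (16).

By (13), the function $s(x,y)=h(x)+k(x,y)$ is symmetric. Therefore

$$\langle U_3f,g\rangle=\frac12\iint\rho_\theta(x)p(1,x,y)\big(e^{\mathrm i\varepsilon s(x,y)}-1\big)\big(f(x)-f(y)\big)\overline{\big(g(x)-g(y)\big)}\,dx\,dy .$$

Since $p|s|\le Ce^{-|x-y|}$, (15) bounds this by $C|\varepsilon|\mathcal E(f)^{1/2}\mathcal E(g)^{1/2}$. This proves (16).

**Step 2: the $L^2$ bound.** For small $\varepsilon$, (16) gives $|\langle Bf,f\rangle|\ge c\|f\|_\zeta^2$. So $B$, $B_0$ and their adjoints are invertible, and each inverse maps $\|\cdot\|$ to $\|\cdot\|_\zeta$ with norm at most $C|\zeta-1|^{-1/2}$. The resolvent identity and (16) give $\|B^{-1}-B_0^{-1}\|\le C|\varepsilon|/|\zeta-1|$. As

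$$(\zeta-T)^{-1}=B^{-1}e^{\mathrm i\varepsilon h+av},\qquad(\zeta-T_0)^{-1}=B_0^{-1}e^{(a+1/2)v},$$

we obtain

$$\|(\zeta-T)^{-1}-(\zeta-T_0)^{-1}\|\le\frac{C|\varepsilon|}{|\zeta-1|}.\tag{17}$$

Schur's test gives $\|T-P\|+\|T_0-P\|\le C|\varepsilon|$. By a Neumann series, the resolvents also exist and satisfy (17) when $\operatorname{dist}(\zeta,[0,1])\ge1/4$.

Thus (17) holds at every $\zeta\ne1$ outside the open square with vertices $1$, $-\frac12$ and $\frac14\pm\frac34\mathrm i$. Multiply the resolvents by $\zeta^N$ and integrate along the boundary of the union of this square and the disc $|\zeta-1|\le1/N$. On the sides of the square $|\zeta|\le1-c|\zeta-1|$, and on the arc $|\zeta|^N\le e$. Hence $\oint|\zeta|^N|\zeta-1|^{-1}|d\zeta|\le C$, which proves the first bound.

**Step 3: the uniform bound.** Telescope $T^N-T_0^N$ along the times $0,1,2,4,\dots,N$. Applied to a function bounded by one, the first term is $O(|\varepsilon|)$. Each of the $O(\log N)$ other terms has the form $T^M(T^m-T_0^m)g(x)$, with $m\le M$ and $|g|\le1$.

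The kernel $T^M(x,\cdot)$ has $L^2$ norm at most $CM^{-d/4}$. Split $g$ along the ball $B(x,K\sqrt M)$. Step 2 and (2) bound the term by $C|\varepsilon|K^{d/2}+Ce^{-cK^2}$. Taking $K=|\varepsilon|^{-2/(3d)}$ concludes. ∎

We now prove Proposition 3. Set

$$\Delta_n(\varepsilon,a)=\big(e^{\mathrm i\varepsilon S_n}-e^{-\varepsilon^2I_n/2}\big)e^{-a\varepsilon^2I_n}.$$

Consider the variables $Z=f_0(X_0)\prod_{j=1}^mf_j(X_{t_j})$, where $0<t_1<\dots<t_m=1$, $f_0$ is bounded, and $f_j\in C_c(\mathbb R^d)$ for $j\ge1$. When $\nu$ has a density, we also require $f_0\,d\nu/dx\in L^2$. These variables span a dense subspace of $L^1(\mathcal F,\mathbb P_\theta)$. Replacing $t_j$ by $\lfloor nt_j\rfloor/n$ gives variables $Z_n$ that converge to $Z$ in $L^1$.

By the Markov property, $\mathbb E_\theta[Z_ne^{\mathrm i\varepsilon S_n-a\varepsilon^2I_n}]$ is, after rescaling space, the integral of $f_0T^{n_1}f_1\cdots T^{n_m}f_m$ against $\nu$, where $n_j$ is the number of steps in the $j$-th interval. The other term of $\Delta_n$ gives the same expression with $T_0$. Rescaling preserves operator norms. Using the first bound of Lemma 4 if $\nu$ has a density, and the second otherwise, we get for $n\ge2$

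$$\big|\mathbb E_\theta[Z_n\Delta_n(\varepsilon,a)]\big|\le C_{Z,a}\,(\varepsilon^2\gamma_n)^{1/3}.\tag{18}$$

Since $I_n$ need not have a deterministic scale, we integrate over all scales. For $a>0$, define

$$F_a(w)=\int_0^\infty\big(e^{\mathrm isw}-e^{-s^2/2}\big)\,\frac{e^{-as^2}-e^{-s^2}}s\,ds .$$

The fraction is integrable on $(0,\infty)$. By Proposition 2, $I_n/\gamma_n\to\infty$ in probability on $A$. Choose a deterministic sequence $\varepsilon_n>0$ with $\varepsilon_n^2\gamma_n\to0$ and $\varepsilon_n^2I_n\to\infty$ in probability on $A$. Let

$$\Xi_n=\int_0^{\varepsilon_n}\big(\Delta_n(\varepsilon,a)-\Delta_n(\varepsilon,1)\big)\frac{d\varepsilon}\varepsilon .$$

This is the integral defining $F_a(S_n/\sqrt{I_n})$, truncated at $s=\varepsilon_n\sqrt{I_n}$, and it vanishes if $I_n=0$. In particular $\Xi_n$ is uniformly bounded. By (18), $\mathbb E_\theta[Z_n\Xi_n]\to0$. By density, $\mathbb E_\theta[\mathbf 1_A\Xi_n]\to0$. Hence

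$$\mathbb E_\theta\big[F_a(S_n/\sqrt{I_n})\mid A\big]\to0\qquad\text{for every }a>0 .$$

Let $\varphi$ be the Fourier transform of a vague limit point of the conditional laws of $S_n/\sqrt{I_n}$. By the Riemann–Lebesgue lemma, $F_a$ is a constant plus a continuous function vanishing at infinity. We may thus pass to the limit:

$$\int_0^\infty\big(\varphi(s)-e^{-s^2/2}\big)\frac{e^{-as^2}-e^{-s^2}}s\,ds=0\qquad\text{for every }a>0 .$$

Differentiating in $a$ and using uniqueness of Laplace transforms gives $\varphi(s)=e^{-s^2/2}$. Every vague limit point is therefore $\mathcal N(0,1)$, which proves the first assertion.

For the second, note that $r_n^2/\gamma_n\to\infty$, and take $\varepsilon=u/r_n$ in (18). As $|\Delta_n|\le2$, the same density argument gives

$$\mathbb E\big[(e^{\mathrm iuS}-e^{-u^2\Gamma/2})e^{-au^2\Gamma}\big]=0\qquad\text{for all }a\ge0.$$

Hence $\mathbb E[e^{\mathrm iuS}\mid\Gamma]=e^{-u^2\Gamma/2}$. ∎

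### 4.3 Proofs of Theorems 1 and 2

**Consistency.** We use Hellinger distances, in the tradition of [12]. Since $\log x\le2(\sqrt x-1)$,

$$\ell_n(\vartheta)-\ell_n(\theta)\le2\sum_{i=0}^{n-1}\Big(\sqrt{p_\vartheta/p_\theta}\,(1,Y_i,Y_{i+1})-1\Big)=N_n(\vartheta)-\Sigma_n(H_\vartheta).$$

Here $N_n(\cdot)$ is a martingale sum in $H^1(\Theta)$ that vanishes at $\theta$. Its bracket is at most $C\Sigma_n(\bar{\mathcal I})$, where $\bar{\mathcal I}=\int_\Theta\mathcal I_\vartheta\,d\vartheta\preceq\omega$. By Lemma 3 and (14), $\sup_\Theta|N_n|/Q_n\to0$ in probability on $A$.

Let $g_n(\vartheta)=(\Sigma_n(H_\vartheta)/Q_n)^{1/2}$. The triangle and Cauchy–Schwarz inequalities give

$$|g_n(\vartheta)-g_n(\vartheta')|^2\le|\vartheta-\vartheta'|\,\Sigma_n(\bar{\mathcal I})/Q_n .$$

With conditional probability tending to one, the last ratio is at most $C$. For each fixed $\vartheta$, Proposition 4(iii) and Lemma 3 give $g_n(\vartheta)\ge c|\vartheta-\theta|$ with conditional probability tending to one. Using a finite net, the same is true of the inequality $\inf_{|\vartheta-\theta|\ge\delta}g_n(\vartheta)\ge c\delta/2$, for each $\delta>0$. Thus $\theta_n\to\theta$ in probability on $A$.

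**Theorem 1.** Part (i) follows from Proposition 2 and consistency. By (4), $\ell_n''=-I_n(1+o_{\mathbb P}(1))$ uniformly between $\theta$ and $\theta_n$. Also $\ell_n'(\theta_n)=0$ with conditional probability tending to one. Taylor's formula gives

$$\theta_n-\theta=\frac{S_n}{I_n}(1+o_{\mathbb P}(1)),\qquad2\big(\ell_n(\theta_n)-\ell_n(\theta)\big)=\frac{S_n^2}{I_n}(1+o_{\mathbb P}(1)).\tag{19}$$

Proposition 3 concludes. ∎

**Theorem 2.** Part (ii) follows from Taylor's formula, (19), and Propositions 2 and 3.

For part (i), Proposition 2 and (14) provide $K$, independent of $n$ and $r$, such that the event

$$E=\Big\{|S_n|\le Kr,\ \sup_{\Theta_1}|\ell_n''|\le Kr^2\Big\}$$

has $\mathbb P_\theta(E)\ge\varpi/2$. Let $\vartheta=\theta+2\eta/r$. For small $\eta$, we have $\vartheta\in\Theta_1$ and $e^{\ell_n(\vartheta)-\ell_n(\theta)}\ge1/2$ on $E$. Any estimator is at distance at least $\eta/r$ from $\theta$ or from $\vartheta$. Therefore

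$$\mathbb P_\theta(|\hat\theta-\theta|\ge\eta/r)+2\,\mathbb P_\vartheta(|\hat\theta-\vartheta|\ge\eta/r)\ge\mathbb P_\theta(E)\ge\varpi/2 ,$$

which is the claim. ∎

### 4.4 Proof of Proposition 1

On $\Theta$ we have $\Psi_n''\ge c\,\Sigma_n(\omega)$, and $\Sigma_n(\omega)\asymp r_n^2$ on $A$ by Lemma 3. So it suffices to show that $\Psi_n'(\theta)/r_n$ is tight on $A$. We have $\Psi_n'(\theta)=\Sigma_n(f)$, where $f(x)=\int\chi(x,y)p(1,x,y)\,dy$ and

$$\chi(x,y)=\frac{(h(y)-h(x))\sqrt{\rho_\theta(x)\rho_\theta(y)}}{2\rho_\theta(x)\,p(1,x,y)}\,\mathbf 1_{|x-y|\le1}.$$

The function $\chi$ is bounded and antisymmetric, and $\int\chi^2p\,dy\le C\omega$.

We use a forward–backward decomposition, as in [20]. The martingale sum $M=\sum_i(\chi(Y_i,Y_{i+1})-f(Y_i))$ has bracket at most $C\Sigma_n(\omega)$. Let $M^*$ be the same functional of the time-reversed path. By antisymmetry, $M+M^*=-2\Sigma_n(f)+O(1)$.

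Let $\mathbb Q$ be the $\sigma$-finite law of $X$ started from its reversible measure. It is invariant under time reversal, which changes $\Sigma_n(\omega)$ by $O(1)$. Applying (14) in both directions gives, for each $K\ge1$,

$$\mathbb Q\big(|X_0|+|X_1|\le K,\ \Sigma_n(\omega)\le Kr_n^2,\ |M|+|M^*|>ur_n\big)\le C_K/u^2 .$$

Since $\nu$ has a density, $\mathbb P_\theta\ll\mathbb Q$. Letting $u\to\infty$ and then $K\to\infty$ proves tightness. ∎

### 4.5 Proof of Theorem 3

We return to the original scale. Constants may depend on the regularity constants of $D$. Set

$$f_n(x)=\int_{|v|\le1}|h(x+v/\sqrt n)-h(x)|^2dv,\qquad V_t(g)=\sum_{1\le i\le nt}g(X_{i/n}).$$

By Lemma 3, $Q_n\lesssim V_1(f_n)\lesssim Q_n$. Write $\mathbb E^y$ for the expectation when $X_0=y$. We shall find closed sets $\mathcal S_n$ with two properties.

- **(a)** $\sup_y\mathbb E^yV_1(f_n)\le Cr_n^2$.
- **(b)** For $t\in(0,1]$, $n$ large and $x\in\mathcal S_n$, there is $0\le g\le f_n$ such that
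$$\inf_{|y-x|\le\sqrt t}\mathbb E^yV_t(g)\ \ge\ c\,\sup_y\mathbb E^yV_t(g)\ \ge\ c_t\,r_n^2,$$
where $c_t>0$, and $c$ does not depend on $t$.

**Case (i).** The function $f_n$ is bounded and vanishes at distance greater than $n^{-1/2}$ from $\partial D$. Its integral over $B(x,n^{-1/2})$ is at least $cn^{-d/2}$ for $x\in\partial D$. Counting $n^{-1/2}$-separated points of $\partial D$ gives

$$\int_{B(y,r)}f_n\le Cr^\alpha n^{(\alpha-d)/2}\qquad(n^{-1/2}\le r\le1),$$

with a matching lower bound when $y\in\partial D$. By (2), $P_sf_n\le C(ns)^{(\alpha-d)/2}$ for $1/n\le s\le1$. A matching lower bound holds for $s\in[t/2,t]$ at points within $\sqrt t$ of $\partial D$. Summing over $s=i/n$ gives (a) and (b), with $\mathcal S_n=\partial D$ and $g=f_n$.

**Case (ii).** By Parseval's identity, $n\int_0^1f_n$ is comparable to $r_n^2$. By (2), $P_sf_n\le Cs^{-1/2}\int_0^1f_n$ for $s\le1$, which gives (a). The sequence $r_n$ is bounded exactly when $h\in H^1_{\rm loc}$, and then (a) gives tightness.

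Otherwise, bisect $[0,1]$ repeatedly, keeping each time a half with the larger $f_n$-mass. This yields a point $x_n$ such that

$$\int_{x_n-r}^{x_n+r}f_n\ge\frac r2\int_0^1f_n\qquad\text{for all }r\le1.$$

Take $\mathcal S_n=x_n+\mathbb Z$ and $g=f_n\mathbf 1_{[x-\sqrt t,\,x+\sqrt t]}$. By (2), $\mathbb E^yV_t(g)\le Cn\sqrt t\int g$, with a matching lower bound when $|y-x|\le\sqrt t$. This gives (b).

**Conclusion.** The upper bound on $Q_n$ follows from (a). For the lower bound, let $m_g=\sup_y\mathbb E^yV_t(g)$, which tends to infinity. The Markov property gives $\mathbb E^yV_t(g)^2\le Cm_g+2m_g^2$. By (b) and the Paley–Zygmund inequality, there is $\varpi_0>0$ independent of $t$ such that, for large $n$,

$$\mathbb P^y\big(V_t(f_n)\ge c_tr_n^2/2\big)\ge\varpi_0\qquad\text{whenever }\operatorname{dist}(y,\mathcal S_n)\le\sqrt t.\tag{20}$$

Let $A$ be the event in the statement, and $\tau_n$ the hitting time of $\mathcal S_n$. We have $\tau_n\le\tau$ for a time $\tau$ that does not depend on $n$ and satisfies $\tau<1$ on $A$. In case (ii), $\tau$ is the first time at which the range of $X$ has length one.

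Fix $m\ge1$ and $\delta>0$. From the first grid time after $\tau_n$, consider $m$ consecutive windows of $\lfloor nt_1\rfloor,\dots,\lfloor nt_m\rfloor$ steps. Choose $t_m$ small, then $t_{m-1}$ much smaller, and so on. By (2) and the strong Markov property, we can arrange the following for large $n$, on $A$ and outside an event of probability $\delta$: all windows end before time $1$, and the $j$-th starts within distance $\sqrt{t_j}$ of $X_{\tau_n}$. Applying (20) to the windows in turn gives

$$\limsup_n\mathbb P_\theta\Big(A\cap\big\{V_1(f_n)<\tfrac12\min_jc_{t_j}\,r_n^2\big\}\Big)\le\delta+(1-\varpi_0)^m .$$

The right side is arbitrarily small, so $Q_n\asymp r_n^2$ on $A$. ∎
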